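# On the Computational Complexity of Explaining Graph Neural Networks with Sum Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *minimum sufficient reasons* for a fixed Graph Neural Network (GNN). They are known to be fixed-parameter tractable in the treewidth when both aggregation and readout are bounded. We keep the aggregation bounded, but use an ordinary sum readout followed by a polyhedral classification head, such as a thresholded ReLU network. We obtain three results. First, under the Exponential Time Hypothesis (ETH), for *every* non-constant head some GNN with that head requires time $n^{\Omega(2^{\mathrm{tw}})}$. Four other standard explanation queries remain fixed-parameter tractable. Second, we classify all heads. For the hardest GNN with a given head, explaining positive predictions on graphs of bounded treewidth is polynomial, quasi-polynomial but not polynomial under ETH, or NP-complete. The shape of the decision region determines the case, and all three cases occur. Third, unless $\mathsf P=\mathsf{NP}$, a subgraph-closed graph class admits polynomial-time minimum sufficient reasons for all these GNNs exactly when it has bounded vertex integrity.

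## 1 Introduction

We study how far treewidth can help in explaining the predictions of a fixed GNN. Anonymous (2026) introduced five explanation queries for graph classification and showed that each is intractable in general. Their Theorem 7 makes all five fixed-parameter tractable (FPT) in the treewidth, provided that the aggregations and the final readout are *bounded*, that is, count only up to a constant.

A bounded readout cannot tell whether a molecule has more atoms of one kind than of another. Practical models usually add up or average their node features instead. We therefore change only the readout. A bounded GNN with integer outputs, the *backbone*, computes node features. Their sum is passed to a *head*, which is a Boolean combination of linear inequalities.

This change preserves fixed-parameter tractability for four of the five queries. The exception is MinimumSufficientReason (MSR), which asks for a smallest part of the graph that forces the prediction. We make three contributions.

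**A lower bound for every head.** For every non-constant head, there is a backbone for which MSR requires time $n^{\Omega(2^{\mathrm{tw}})}$ under ETH. This holds even if the head only tests the sign of one number. For linear heads, we give an algorithm running in time $n^{2^{O(\mathrm{tw})}}$.

**A trichotomy.** We identify two ways in which the positive decision region can fail to be convex, which we call *notches* and *punctures*. They determine the complexity of explaining positive predictions (Table 1). If both labels must be explained, the middle case disappears. Then every non-constant head that is not a linear classifier outside some slab is NP-hard on trees, for some backbone.

**The graph parameter that replaces treewidth.** For one fixed single-layer GNN, MSR is NP-complete on disjoint unions of paths and on disjoint unions of stars. Every subgraph-closed class containing neither family has bounded vertex integrity, and MSR is polynomial on it.

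Table 1: Complexity of MSR for positive predictions, for non-constant heads. Upper bounds hold for every backbone, and lower bounds for some fixed backbone.

| Head | Example region | Upper bound | Lower bound |
|---|---|---|---|
| Not notched | $x\ge0$ | $n^{2^{O(\mathrm{tw})}}$ | $n^{\Omega(2^{\mathrm{tw}})}$ (ETH) |
| Notched, not punctured | $1\le y\le\lvert x\rvert\le2y$ | quasi-polynomial for fixed tw | no $n^{o(\log n)}$ on trees (ETH) |
| Punctured | $x\ne0$ | in NP for fixed tw | NP-hard on trees |

**Organisation of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 defines notches and punctures. Section 5 classifies heads, Section 6 classifies graph classes, and Section 7 discusses limitations. The main text sketches the arguments, and the appendix contains complete proofs.

## 2 Related Work

**Complexity of explanations.** Our starting point is Anonymous (2026). We use their queries and their device of forcing every sufficient reason to contain the encoding of the instance. Their hardness proofs use graphs of unbounded treewidth. With the model as part of the input, MSR is polynomial for perceptrons, NP-complete for decision trees and $\Sigma_2^{\mathsf P}$-complete for multi-layer perceptrons (Barceló et al., 2020b). It is polynomial for additive models over small discrete domains (Bassan et al., 2025). Lu et al. (2025) prove that robustness verification is coNP-complete for fixed sum and mean GNNs with numerical input features. Our inputs are Boolean, and checking a given explanation is easy on our NP-hard instances.

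Ordyniak et al. (2024, Theorem 4) state an FPT result in rank-width for circuits with a constant number of threshold gates. Their proof places size comparisons under a universal set quantifier, whereas the meta-theorem it invokes concerns an existential logic (Bergougnoux et al., 2023). We do not use that result, and Theorem 3 suggests that it needs bounded thresholds.

**Logic with size comparisons.** Courcelle's theorem has several extensions with cardinality constraints (Szeider, 2011; Knop et al., 2019). The closest is by Dreier et al. (2023). They allow limited weight comparisons under one quantifier alternation, obtain polynomial time for fixed width and small weights, and show that relaxing their restrictions causes hardness. This anticipates the polynomial bound for convex heads and the existence of hard heads. Our contribution is to decide the complexity of every individual head, including an intermediate case, and to prove the $n^{\Omega(2^{\mathrm{tw}})}$ bound.

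**Techniques.** Our algorithm uses representative sets (Monien, 1985). Their size is a quantitative form of the *breadth* of a set system (Aschenbrenner et al., 2016). We bound it using a polynomial Ramsey property of linear inequalities, in the spirit of Tomon (2023). Our reductions use the conflict graph of Feige et al. (1996) and the standard splitting of variables into blocks, as in Megiddo & Vishkin (1988).

## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$. The norm of a vector is its maximum norm unless stated otherwise.

**Graphs, partial instances, and completions.** A graph $G$ is simple and undirected, with $n$ vertices and a fixed number of Boolean attributes per vertex. Its *entries* are its edges and its vertex–attribute pairs. For a set $Z$ of entries, $G_Z$ arises by deleting the edges in $Z$ and flipping the attribute values in $Z$. A *partial instance* is a set $S$ of entries, and its *completions* are the graphs $G_Z$ with $Z\cap S=\emptyset$. It is a *sufficient reason* for a classifier $\mathcal M$ if all its completions receive the label $\mathcal M(G)$.

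The five queries of Anonymous (2026) are:

- **CSR:** decide whether a given $S$ is sufficient.
- **MSR:** decide whether some sufficient reason has at most $k$ entries.
- **FMSR:** find an inclusion-minimal sufficient reason.
- **CC:** count the completions of $S$ with label $\mathcal M(G)$.
- **MCR:** decide whether $\mathcal M(G_Z)\ne\mathcal M(G)$ for some $Z$ with $|Z|\le k$.

We write $\mathrm{MSR}^+$ for MSR restricted to inputs with $\mathcal M(G)=1$.

**GNNs and logic.** An aggregate-combine GNN starts from the attribute vectors $h^{(0)}(v)$ and computes, for $l<L$,
$$h^{(l+1)}(v)=\mathrm{comb}^{(l)}\big(h^{(l)}(v),\mathrm{agg}^{(l)}(\{\!\{h^{(l)}(u):u\in N_G(v)\}\!\})\big).$$
It is *bounded* if, for some $K$, capping multiplicities at $K$ never changes an aggregate. By induction, each layer then has finitely many possible feature vectors. A *backbone* is a bounded GNN with $h^{(L)}(v)\in\mathbb Z^d$. Rational outputs can be scaled to this form.

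Graded modal logic (GML) builds vertex properties from attributes, Boolean connectives and statements "at least $j$ neighbours satisfy $\psi$". Bounded GNNs compute all GML properties (Barceló et al., 2020a; Cuenca Grau et al., 2026). Hence, given finitely many GML properties and an integer vector for each, some backbone outputs at every vertex the sum of the vectors of the properties it satisfies. One layer suffices if neighbour quantifiers are not nested.

A *head* is a function $\mathrm{cls}:\mathbb Z^d\to\{0,1\}$ determined by the truth values of finitely many inequalities $f(x)\ge0$. Here each *form* $f$ is affine with integer coefficients, and $f^\circ$ denotes its linear part. Every thresholded ReLU network with rational weights is a head. The *decision region* is $W=\mathrm{cls}^{-1}(1)$. Two points are *alike* if they satisfy the same inequalities, so alike points have the same label. A *sum-readout GNN* is a classifier
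$$\mathcal M(G)=\mathrm{cls}(z(G)),\qquad z(G)=\sum_{v\in V(G)}h^{(L)}(v).$$

**Computational complexity.** The GNN is always fixed, and constants may depend on it. ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. Quasi-polynomial time means $2^{(\log n)^{O(1)}}$. For tree decompositions, see Cygan et al. (2015, Chapter 7).

## 4 Notches and Punctures of Classification Heads

This section defines the two shapes on which the classification rests.

**Punctures.** A *puncture of radius $\rho$* is a pair $p,u\in\mathbb Z^d$ such that, for all integers $s$ with $|s|\le\rho$,
$$p+su\in W\iff s\ne0.$$
A head is *punctured* if it has punctures of every radius.

**Notches.** A head is *notched* if there are $p,u,v\in\mathbb Z^d$ and an integer $R\ge2$ such that, for all integers $\lambda,\mu\ge1$,
$$p+\lambda u+\mu v\ \begin{cases}\notin W&\text{if }\lambda=\mu,\\ \in W&\text{if }\lambda\ge R\mu\text{ or }\mu\ge R\lambda.\end{cases}$$

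**Examples.** The integer points of a convex polyhedron have no notch, because $(R+1,R+1)$ is the midpoint of $(2R,2)$ and $(2,2R)$. The region $x\ne0$, computed by $\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)\ge1$, is punctured.

The region $1\le y\le|x|\le2y$ consists of two convex parts. It is notched, with $p=0$, $u=(3,2)$, $v=(-3,2)$ and $R=5$. It has no puncture of radius 3. Indeed, $p\pm3u\in W$ gives $6|u_x|\le4p_y$ and $p_y\ge1$. If $p\pm u\in W$ and $p\notin W$, then $p\pm u$ lie in different parts, which gives the contradiction $|u_x|\ge p_y$.

**Matchings.** A *matching* of size $k$ consists of $a_1,t_1,\dots,a_k,t_k\in\mathbb Z^d$ with $a_i+t_j\in W$ iff $i\ne j$. Let $\beta(N)$ be the largest size of a matching whose vectors have norm at most $N$. This quantity will bound how many partial sums our algorithm must remember.

**Theorem 1.** *If a head is not notched, then $\beta$ is bounded. If it is not punctured, then $\beta(N)\le(\log N)^{O(1)}$ for large $N$. Every punctured head is notched.*

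*Proof sketch.* At a polynomial loss in size, we may assume that the inequalities satisfied by $a_i+t_j$ depend only on the order of $i$ and $j$. If such matchings are arbitrarily large, Farkas' lemma yields a notch. If one is much larger than $\log N$, then at some index the slack in the inequalities changes slowly, and this yields a puncture. □

## 5 Computational Complexity of Explanations with Sum Readout

We begin with the upper bounds.

**Theorem 2.** *For every fixed sum-readout GNN, CSR, FMSR, CC and MCR can be solved in time $2^{O(\mathrm{tw})}n^{O(1)}$. Moreover, for some constant $c$, $\mathrm{MSR}^+$ can be solved in time $n^{2^{O(\mathrm{tw})}(\beta(cn)+1)}$.*

*Proof sketch.* A dynamic program guesses the features in each bag and records the partial readout. This handles four queries. For $\mathrm{MSR}^+$, it must record the *set* of partial readouts that completions can reach. A minimal subset with the same behaviour forms one side of a matching, so it has at most $\beta(cn)$ elements. □

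The exponential dependence of the exponent on the treewidth is necessary.

**Theorem 3.** *Assume ETH. For every non-constant head, there are a backbone and $\delta>0$ such that, for every sufficiently large fixed $w$, $\mathrm{MSR}^+$ on graphs of treewidth at most $w$ cannot be solved in time $O(n^{\delta2^w})$. In particular, MSR is not FPT in the treewidth.*

*Proof sketch.* We split the variables of a 3-CNF formula into blocks. A small sufficient reason selects, for each clause, satisfying values for the blocks that the clause meets. A completion picks two selected values for one block, and the readout compares them. With $w$ additional vertices, the backbone can distinguish $2^w$ blocks. □

Our main result describes which heads remain tractable when the treewidth is fixed.

**Theorem 4.** *Fix a head and $w\ge1$, and consider $\mathrm{MSR}^+$ on graphs of treewidth at most $w$.*

1. *If the head is not notched, the problem is in $\mathsf P$ for every backbone.*
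2. *If it is notched but not punctured, the problem is solvable in quasi-polynomial time for every backbone. Under ETH, for some backbone it cannot be solved in time $n^{o(\log n)}$, even on trees of height three.*
3. *If it is punctured, the problem is in $\mathsf{NP}$ for every backbone. For some backbone it is NP-complete, even on trees of height three.*

*Proof sketch.* The upper bounds follow from Theorems 1 and 2. For the lower bounds, the head itself distinguishes the blocks, so the additional vertices are not needed. A puncture places different blocks at different positions on a line. A notch places them at exponentially growing scales. Using $\sqrt\nu$ blocks then gives trees of size $2^{O(\sqrt\nu)}$. □

Under ETH, case 2 gives a fixed GNN for which $\mathrm{MSR}^+$ on trees is neither polynomial nor NP-hard. Negative predictions are governed by the head $1-\mathrm{cls}$. Combining the two labels gives a dichotomy.

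**Theorem 5.** *Let $\mathrm{cls}$ be a non-constant head. If $\mathrm{cls}$ or $1-\mathrm{cls}$ is punctured, then MSR is NP-complete on trees for some backbone. Otherwise, MSR can be solved in time $n^{2^{O(\mathrm{tw})}}$ for every backbone. In the latter case, there are a nonzero linear function $\ell$ and a constant $C$ such that $\mathrm{cls}(x)=1$ whenever $\ell(x)>C$, and $\mathrm{cls}(x)=0$ whenever $\ell(x)<-C$.*

*Proof sketch.* Without punctures, a line with the same label at both ends has that label throughout. This forces the stated form, both for the head and for its non-constant restrictions to planes. The latter excludes notches. □

## 6 Explanations for Graphs of Bounded Vertex Integrity

We now ask which graph classes are tractable for all heads. A class has *bounded vertex integrity* if, for some $c$, each of its graphs has a set of at most $c$ vertices whose removal leaves components of size at most $c$. Graph classes place no restriction on attributes.

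**Theorem 6.** *There is a fixed single-layer sum-readout GNN for which MSR is NP-complete on disjoint unions of paths and on disjoint unions of stars, and NP-hard on every subgraph-closed class of unbounded vertex integrity. On every class of bounded vertex integrity, MSR is in $\mathsf P$ for every fixed sum-readout GNN.*

*Proof sketch.* We reduce from VertexCover. Each vertex and each edge becomes a component that can be switched on. The prediction changes exactly when the components switched on are an edge and its two ends. For bounded vertex integrity, there are only polynomially many partial instances up to symmetry. □

## 7 Conclusion, Limitations and Future Work

Under ETH, the treewidth theorem of Anonymous (2026) extends to sum readout for exactly four of its five queries. For minimum sufficient reasons, the worst-case complexity is determined by the geometry of the head.

Our lower bounds use constructed backbones and do not show that a particular trained GNN is hard to explain. The instances in Theorems 3–5 have unbounded degree, and we do not classify heads on graphs of bounded degree. Our upper bounds do not cover mean readout or unbounded aggregation. In the intermediate case, a gap remains between the exponents $\log n$ and $(\log n)^{O(1)}$.

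## AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A Growth of Matchings

For a matching, write $x_{ij}=a_i+t_j$. On integer points, replacing $f$ by $-1-f$ negates the inequality and does not change which points are alike. A matching is *ordered* if, after such replacements, the forms split into three sets:

- For $f\in\mathcal F_0$, we have $f(x_{ij})<0$ for all $i,j$, and $f(a_i)$ is monotone in $i$.
- For $f\in\mathcal F_>$, we have $f(x_{ij})\ge0$ iff $i>j$, and $f(a_i)$ is strictly increasing.
- For $f\in\mathcal F_<$, we have $f(x_{ij})\ge0$ iff $i<j$, and $f(a_i)$ is strictly decreasing.

**Lemma 1.** *If the head has $e$ forms, every matching of size $k$ contains an ordered matching of size at least $(k/2^e)^{1/4^e}$.*

*Proof.* Keep at least $k/2^e$ indices whose points $x_{ii}$ are alike. Replace forms so that $f(x_{ii})<0$ for all $f$ and $i$. Define $i\succ_f j$ iff $f(x_{ij})\ge0$. This relation is irreflexive, and it is transitive because
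$$f(x_{ij})+f(x_{jl})=f(x_{il})+f(x_{jj}).$$
Also, $i\succ_f j$ implies $f(a_i)>f(a_j)$, since $f(x_{ij})>f(x_{jj})$.

For each $f$ in turn, pass to a chain or antichain of $\succ_f$ by Dilworth's theorem. Then pass to a subsequence on which $f(a_i)$ is monotone by the Erdős–Szekeres theorem. Each step keeps at least the square root of the number of indices. An antichain puts $f$ in $\mathcal F_0$. On a chain, monotonicity forces $\succ_f$ to be the index order or its reverse. □

**Proof of Theorem 1.**

*Unbounded matchings give a notch.* Suppose that $\beta$ is unbounded. By Lemma 1, there are ordered matchings of arbitrarily large size $k$ with the same sets $\mathcal F_0,\mathcal F_>,\mathcal F_<$. Consider the following system in $u,v$:
$$\begin{aligned}f^\circ(u)\le0,\quad f^\circ(v)&\le0&&(f\in\mathcal F_0),\\ f^\circ(u)\ge1,\quad f^\circ(u+v)&\le0&&(f\in\mathcal F_>),\\ f^\circ(v)\ge1,\quad f^\circ(u+v)&\le0&&(f\in\mathcal F_<).\end{aligned}$$
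We have $x_{k1}+x_{1k}=x_{11}+x_{kk}$. By integrality, $f(x_{k1})\ge k-2$ for $f\in\mathcal F_>$, and $f(x_{1k})\ge k-2$ for $f\in\mathcal F_<$. Thus $(x_{k1}/k,x_{1k}/k)$ satisfies the system up to an error $O(1/k)$. If the system were infeasible, Farkas' lemma would give a fixed nonnegative combination of its rows reading $0\le-1$. This is incompatible with arbitrarily small errors. So it has a rational solution and, after scaling, an integer solution $u,v$.

Take one of these matchings with $k\ge2$. Put $p=x_{11}$ and $y=p+\lambda u+\mu v$, where $\lambda,\mu\ge1$. Choose an integer $R\ge2$ exceeding $|f(p)|+|f^\circ(u)|+|f^\circ(v)|$ for all $f$.

If $\lambda=\mu$, every form is negative at $y$. So $y$ and $p$ are alike, and $y\notin W$. If $\lambda\ge R\mu$, then:

- $f(y)\le f(p)<0$ for $f\in\mathcal F_0$;
- $f(y)\ge\mu(R-|f(p)|-|f^\circ(v)|)\ge0$ for $f\in\mathcal F_>$;
- $f(y)=f(p)+\lambda f^\circ(u+v)-(\lambda-\mu)f^\circ(v)<0$ for $f\in\mathcal F_<$.

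So $y$ and $x_{21}$ are alike, and $y\in W$. The case $\mu\ge R\lambda$ is symmetric. Hence the head is notched.

*Punctured heads are notched.* A puncture of radius $k$ gives the matching $a_i=p+iu$, $t_j=-ju$ of size $k$. So $\beta$ is unbounded.

*Without punctures, matchings are small.* Suppose there is no puncture of radius $\rho\ge1$. By Lemma 1, it suffices to show that an ordered matching of norm at most $N$ has size $O(\log N)$.

For $f\in\mathcal F_0$, put $s_i=\max_j f(a_j)-f(a_i)$. These are monotone integers in $[0,O(N)]$. If $j^*$ attains the maximum, then
$$f(x_{ii})=f(x_{j^*i})-s_i<-s_i.$$
Call an interior index $i$ *steep* for $f$ if $\rho|s_{i+1}-s_{i-1}|>s_i$. If the sequence is nondecreasing, steepness implies $s_{i+1}>(1+1/\rho)s_{i-1}$. Hence there are $O(\log N)$ steep indices of each parity. The nonincreasing case is symmetric.

It remains to show that every interior index is steep for some $f\in\mathcal F_0$. Suppose that $i$ is not, and put $p=x_{ii}$ and $u=a_{i+1}-a_{i-1}$. For $f\in\mathcal F_0$ and $|s|\le\rho$,
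$$f(p+su)<-s_i+\rho|s_{i+1}-s_{i-1}|\le0.$$
For $f\in\mathcal F_>$, we have $f(p+su)\ge f(x_{i+1,i})\ge0$ if $s\ge1$, and $f(p+su)\le f(p)<0$ if $s\le-1$. The symmetric statements hold for $\mathcal F_<$. Thus $p+su$ and $x_{i+1,i}$ are alike for $1\le s\le\rho$, while $p+su$ and $x_{i-1,i}$ are alike for $-\rho\le s\le-1$. This is a puncture of radius $\rho$, a contradiction. □

## B Algorithms for Bounded Treewidth

**Proof of Theorem 2.** In time $2^{O(\mathrm{tw})}n^{O(1)}$, compute a nice tree decomposition of width $O(\mathrm{tw})$ (Cygan et al., 2015, Chapter 7). It has empty root and leaf bags, and introduce-vertex, introduce-edge, forget and join nodes. Every edge is introduced exactly once.

For a node $b$, let $X_b$ be its bag and $U_b$ the set of vertices forgotten at or below $b$. Let $I_b$ consist of the edges introduced at or below $b$ and the attribute entries of $U_b$.

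*Runs.* A *profile* is a sequence $(h^{(0)},\dots,h^{(L)})$ of possible feature vectors. There are finitely many profiles. Let the integer $c\ge1$ bound the norm of their last components.

A *run* at $b$ consists of a set $Z\subseteq I_b$ and a profile for each vertex of $U_b\cup X_b$, such that every $v\in U_b$ is *correct*. This means that its profile starts with its attributes in $G_Z$ and obeys the update rule with respect to the profiles of its neighbours in $G_Z$.

The *value* of the run is the sum of the last components over $U_b$. Its *state* records, for each $v\in X_b$, the profile of $v$ and the $K$-capped multiset of profiles of its neighbours along edges in $I_b\setminus Z$. There are $2^{O(\mathrm{tw})}$ states, and values have norm at most $c|U_b|$.

Each run arises uniquely from runs at the children:

- At an introduce-vertex node, we choose a profile.
- At an introduce-edge node, we choose whether the edge lies in $Z$.
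- At a forget node, we choose which attribute entries of the vertex lie in $Z$, subject to correctness. The state suffices to test this, as the aggregations are bounded.
- At a join node, we combine two runs with the same profiles on the bag.

The old states and the choice determine the new state. Values add up, with one extra term at a forget node. At the root, induction on the layers shows that each $Z$ has exactly one run, whose value is $z(G_Z)$.

*Four queries.* Count the runs with $Z\cap S=\emptyset$ by state, value and $|Z|$. This takes time $2^{O(\mathrm{tw})}n^{O(1)}$ and solves CSR and CC. Taking $S=\emptyset$ solves MCR. For FMSR, start with all entries and remove them greedily, using CSR.

*Minimum sufficient reasons.* We maximise the size of the set $F$ of unfixed entries. For $F\subseteq I_b$, let $A_b(F,q)$ be the set of values of runs with state $q$ and $Z\subseteq F$. At a node with one child, $A_b(F,q)$ is a union of sets of the child, translated if $b$ is a forget node. At a join node, it is a union of Minkowski sums of one set from each child. Which terms occur depends on $F$ only through the entries that are new at $b$.

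Call two sets $A,A'$ of vectors of norm at most $c|U_b|$ *equivalent at $b$* if
$$A+t\subseteq W\iff A'+t\subseteq W$$
for all $t\in\mathbb Z^d$ of norm at most $c(n-|U_b|)$. This can be tested in polynomial time. Replacing a child's set by an equivalent one gives an equivalent set at $b$. For unions this is immediate. For translations and sums, absorb the other summand into $t$; the result stays within the norm allowed at the child.

*Reduce* a set by deleting elements, by a fixed rule, as long as equivalence is preserved. Let $a_1,\dots,a_k$ remain. Since $a_i$ cannot be deleted, there is an admissible $t_i$ with $a_i+t_i\notin W$ and $a_j+t_i\in W$ for all $j\ne i$. This is a matching, so $k\le\beta(cn)$.

Define the *table* of $F$ at $b$ recursively, by applying the recurrences to the children's tables and reducing each set. By induction, its entry for $q$ is equivalent to $A_b(F,q)$. The number of possible tables is at most
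$$\big((2cn+1)^d+1\big)^{\beta(cn)\,2^{O(\mathrm{tw})}}.$$
For each table that occurs, store the largest $|F|$ producing it. These numbers are computed bottom-up by trying all tables of the children and all choices for the new entries. At a join node the sizes add, since the children have disjoint entry sets.

At the root, only $t=0$ is admissible. Hence the complement of $F$ is a sufficient reason for a positive prediction iff the single set in its table lies in $W$. This gives the stated running time. □

## C Lower Bound Proofs

The lower bounds of Theorems 3–5 share one reduction. An *$(r,D)$-comparator* of width $w$ and norm $N\ge1$ consists of tags $\tau(i)\in\{0,1\}^w$ and vectors $a(i,x),t(i,x)\in\mathbb Z^d$ of norm at most $N$, for $i\in[r]$ and $x\in[D]$. We require that, whenever $\tau(i)=\tau(j)$,
$$\{a(i,x)+t(j,y),\ a(j,y)+t(i,x)\}\subseteq W\iff i\ne j\text{ or }x=y.\tag{1}$$

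**Lemma 2.** *For every non-constant head, there is a backbone with the following property. Given a 3-CNF formula $\Phi$ with $\nu$ variables and $\kappa$ clauses, and an $(r,D)$-comparator with $D=2^{\lceil\nu/r\rceil}$, one can construct an $\mathrm{MSR}^+$ instance that is a yes-instance iff $\Phi$ is satisfiable. The time is polynomial in $|\Phi|,r,D,N,w$. The graph has $O(\kappa D^3(N+w))$ vertices and treewidth at most $w+1$. For $w=0$, it is a tree of height at most three.*

*Proof.* Add dummy variables and split the variables into $r$ blocks of size $\lceil\nu/r\rceil$. Identify the assignments to a block with $[D]$. An *option* is a clause together with a satisfying assignment to the at most three blocks it meets. Two options *conflict* if they give some block different values.

Let $\mathcal O$ be the set of options. Distinct options of one clause conflict. Hence $\Phi$ is satisfiable iff there are $\kappa$ pairwise non-conflicting options, that is, iff the conflict graph has a vertex cover of size at most $|\mathcal O|-\kappa$.

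*The graph.* The graph $G$ has the following vertices.

- There is a *root*, adjacent to one vertex for each option and to $w$ *hubs*.
- If an option gives block $i$ the value $x$, it is adjacent to its own *$a$-item* with vector $a(i,x)$ and its own *$t$-item* with vector $t(i,x)$. Both have tag $\tau(i)$.
- An item with vector $y$ has $\|y\|_1$ pendant *leaves*, labelled by signed unit vectors that sum to $y$.
- If bit $j$ of an item's tag is 1, a new *link* vertex joins the item to hub $j$.

Deleting the hubs leaves a tree of height at most three, which gives the treewidth bound.

The vertex *types* are root, option, hub, link, two item types and $2d$ leaf types. Each type has three attributes, which are 1 on vertices of that type and 0 elsewhere. One further attribute, $\mathrm{On}$, is 0 everywhere.

*The backbone.* The backbone regards a vertex as having a type if at least two of the three attributes are 1. It computes the following GML properties.

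- A vertex is *faulty* if the three attributes of some type disagree, or if it lacks a required neighbour. Options and hubs require a root, items require an option, leaves require an item, and links require both an item and a hub.
- An item is *active* if it satisfies $\mathrm{On}$ and has an option neighbour satisfying $\mathrm{On}$.
- A root *fires* if two conditions hold. First, for each of the two item types, exactly one adjacent option has an active neighbour of that type, and none has two or more. Second, no adjacent hub has exactly one link neighbour that is adjacent to an active item.
- A leaf is *live* if it is adjacent to an active item that has an option neighbour adjacent to a firing root.

Fix $q_1\in W$ and $q_0\notin W$. A root that does not fire contributes $q_1$, a faulty vertex contributes $q_0-q_1$, and a live leaf contributes its unit vector. Contributions at the same vertex add. This backbone depends only on the head.

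*Correctness.* Let $S_0$ contain all entries except the values of $\mathrm{On}$. In a completion of $S_0$, no vertex is faulty. The root fires iff exactly one $a$-item and one $t$-item are active and their tags agree. The readout is then the sum of their vectors, and otherwise it is $q_1$. In particular, $\mathcal M(G)=1$.

Now change a single entry of $S_0$ in $G$. No type changes and no item is active. Exactly one vertex becomes faulty. For an attribute this is clear. Every edge is the only edge meeting a requirement of one of its ends, and it meets no requirement of the other end. So the readout becomes $q_0$. Hence every sufficient reason contains $S_0$.

Given a vertex cover of the conflict graph, extend $S_0$ by fixing $\mathrm{On}$ at its options. In any completion where the root fires, the two active items have the same tag and belong to equal or non-conflicting options. By (1), the readout lies in $W$. So this partial instance is sufficient.

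Conversely, let $S$ be sufficient. Let $C$ contain the options for which $S$ fixes $\mathrm{On}$ at the option or at one of its items. Then $|C|\le|S|-|S_0|$. Suppose two options outside $C$ give block $i$ different values. By (1), an $a$-item of one and a $t$-item of the other, both for block $i$, have a sum outside $W$. Switching on only these items and their options gives a negative completion, a contradiction. So $C$ is a vertex cover.

The size bound $k=|S_0|+|\mathcal O|-\kappa$ completes the reduction. □

We next construct comparators. On any line $p+\mathbb Zu$, the label is eventually constant in each direction. If both ends are positive and $p$ is negative, then $p$ and a large multiple of $u$ form a puncture of every radius. Thus:

> $(\ast)$ If a head is not punctured, a line whose two ends are positive is positive throughout.

**Lemma 3.** *For a fixed non-constant head, the following comparators exist and can be computed in time polynomial in $r$, $D$ and the stated norm.*

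1. *If the head is punctured: an $(r,2)$-comparator of width $0$ and norm $r^{O(1)}$.*
2. *If it is not punctured: an $(r,D)$-comparator of width $w$ and norm $O(D)$, for $r=2^w$.*
3. *If it is notched but not punctured: an $(r,D)$-comparator of width $0$ and norm $2^{O(r)}D$.*

*Proof.* **Part 1.** Take a puncture of radius $2r$. Require of unknowns $p,u$ that each point $p+su$ with $|s|\le2r$ satisfies the same inequalities as in this puncture. This is a solvable integer linear system in $2d$ variables with coefficients $O(r)$, and every solution is a puncture.

A solvable integer system $Ax\le b$ in $j$ variables has an integer solution of norm at most $(j+1)\Delta$, where $\Delta$ is the largest absolute subdeterminant of $[A\ b]$ (Schrijver, 1986, Theorem 17.1). So some puncture of radius $2r$ has norm $O(r^{2d+1})$, and exhaustive search finds one in polynomial time. Put
$$a(i,x)=(2i+x)u,\qquad t(j,y)=p-(2j+3-y)u.$$
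Their sum is $p+su$ with $s=2(i-j)+(x+y-3)$. We have $|s|<2r$, and $s=0$ iff $i=j$ and $x\ne y$.

**Part 2.** By $(\ast)$, the line through $q_1\in W$ and $q_0\notin W$ has a negative end. So there is $u$ with $q_1-su\notin W$ for all $s\ge1$. Use distinct tags, and put $a(i,x)=xu$ and $t(i,y)=q_1-yu$. The sum lies in $W$ for $x=y$ and outside $W$ for $x<y$.

**Part 3.** Let $p,u,v,R$ describe the notch. Then $g(\lambda,\mu)=\mathrm{cls}(p+\lambda u+\mu v)$ is a head on $\mathbb Z^2$ that is not punctured. We first locate a straight boundary of its negative region.

For $\mu\ge1$, let $\Lambda(\mu)$ be the largest $\lambda$ with $g(\lambda,\mu)=0$. Then $\mu\le\Lambda(\mu)<R\mu$. Some inequality of $g$ changes its truth value between $(\Lambda(\mu),\mu)$ and $(\Lambda(\mu)+1,\mu)$. Its form is non-constant and has a bounded value at the first point. Hence infinitely many points $(\Lambda(\mu),\mu)$ lie on one line.

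Let $(\lambda_0,\mu_0)$ be one of them, and let $(\xi,\eta)$ be the primitive integer direction of the line with $\eta>0$. Since $\Lambda(\mu)\ge\mu$, also $\xi>0$. Put
$$\gamma(\sigma,s)=g(\lambda_0+\xi\sigma+s,\ \mu_0+\eta\sigma).$$
For infinitely many $\sigma\ge0$, we have $\gamma(\sigma,0)=0$ and $\gamma(\sigma,s)=1$ for all $s\ge1$.

In these coordinates, each form reads $\alpha\sigma+\alpha's+\alpha''$. Let the integer $C$ exceed all $|\alpha'|$ and $|\alpha''|$. In the range $\sigma\ge C(1+|s|)$, each form with $\alpha\ne0$ has the sign of $\alpha$. So in this range $\gamma(\sigma,s)$ equals a function $\gamma_\infty(s)$, which is constant for $s\le-C$.

We know that $\gamma_\infty(0)=0$ and $\gamma_\infty(s)=1$ for $s\ge1$. If $\gamma_\infty(-C)=1$, then taking $s\in C\mathbb Z$ and $\sigma$ large would give punctures of every radius. Hence $\gamma_\infty(s)=0$ for all $s\le-C$.

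For a large integer constant $Q$, put $\sigma(i,x)=Q^iD+(C+1)x$ and
$$a(i,x)=p+\big(\lambda_0+1+\xi\sigma(i,x)\big)u,\qquad t(j,y)=\big(\mu_0+\eta\sigma(j,y)\big)v.$$

For $i=j$, the sum has label $\gamma(\sigma(i,y),s)$, where $s=1+\xi(C+1)(x-y)$. If $Q\ge C(2+\xi(C+1))$, this label is $\gamma_\infty(s)$. It is therefore 1 for $x=y$ and 0 for $x<y$.

For $i\ne j$, note that $Q^iD\le\sigma(i,x)\le2Q^iD$. So one of $\sigma(i,x)$ and $\sigma(j,y)$ is at least $Q/2$ times the other. The coefficients of $u$ and $v$ are within constant factors of these two numbers, independently of $Q$. For large $Q$, one coefficient is thus at least $R$ times the other, and the sum lies in $W$. This proves (1). □

In the next two proofs, we remove duplicate clauses, so that $\kappa=O(\nu^3)$.

**Proof of Theorem 4.** The polynomial and quasi-polynomial bounds follow from Theorems 1 and 2. Membership in NP follows because CSR is polynomial for fixed treewidth.

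For a punctured head, apply Lemmas 2 and 3(1) with $r=\nu$. This is a polynomial-time reduction from 3-SAT.

For a notched head that is not punctured, apply Lemmas 2 and 3(3) with $r=\lceil\sqrt\nu\rceil$. The size of the tree and the construction time are $2^{O(\sqrt\nu)}$. An $n^{o(\log n)}$ algorithm would thus solve 3-SAT in time $2^{o(\nu)}$. □

**Proof of Theorem 3.** For punctured heads, the claim follows from NP-hardness on trees. Otherwise, fix $w$ and apply Lemmas 2 and 3(2) with width $w-1$ and $r=2^{w-1}$. The graph has treewidth at most $w$, and
$$n\le\nu^{O(1)}D^4\le\nu^{O(1)}2^{4\nu/r}.$$
Let $\varepsilon$ be the constant in ETH and put $\delta=\varepsilon/16$. The construction takes time $\nu^{O(1)}D^{O(1)}$, where the exponent of $D$ does not depend on $w$. For large $w$, this is $O(2^{\varepsilon\nu/2})$. An $O(n^{\delta2^w})$ algorithm would then solve 3-SAT in time $\nu^{O(1)}2^{\varepsilon\nu/2}$, contradicting ETH. □

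**Proof of Theorem 5.** Complementing the head does not change the sufficient reasons. So the first claim follows from Theorem 4. Suppose now that neither $\mathrm{cls}$ nor $1-\mathrm{cls}$ is punctured. Then $(\ast)$ holds for both labels.

*The slab.* Discard constant forms. The hyperplanes $f^\circ=0$ divide $\mathbb R^d$ into open chambers. For an integer vector $u$ in a chamber $\Gamma$, the label of $p+su$ for large $s$ depends only on $\Gamma$. Call it $\chi(\Gamma)$. We have $\chi(-\Gamma)\ne\chi(\Gamma)$, since otherwise $(\ast)$ would make the head constant.

Hence there are chambers $\Gamma_1,\Gamma_0$ that share a facet and have labels 1 and 0. Let the facet lie in the hyperplane $\ell=0$, with $\ell>0$ on $\Gamma_1$. Choose an integer vector $u$ in its relative interior, so $u=0$ if $d=1$. Then $f^\circ(u)\ne0$ unless $f^\circ$ is a multiple of $\ell$.

If $\ell(p)$ exceeds a suitable constant, the signs of the forms at $p+su$ are those of $\Gamma_1$ as $s\to+\infty$, and those of $-\Gamma_0$ as $s\to-\infty$. Both chambers have label 1, so $(\ast)$ gives $\mathrm{cls}(p)=1$. Symmetrically, $\mathrm{cls}(p)=0$ if $\ell(p)$ is sufficiently negative.

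*No notches.* Suppose that $\mathrm{cls}$ has a notch. The head $g(\lambda,\mu)=\mathrm{cls}(p+\lambda u+\mu v)$ is non-constant, and neither $g$ nor $1-g$ is punctured. The preceding argument gives a nonzero linear function $\ell'$ for $g$. The notch forces
$$\ell'(R,1)\ge0,\qquad\ell'(1,R)\ge0,\qquad\ell'(1,1)\le0.$$
The first two values sum to $(R+1)\ell'(1,1)$, so both vanish. Hence $\ell'=0$, a contradiction. The same argument applies to $1-\mathrm{cls}$. Theorems 1 and 2 now give the running time for both labels. □

## D Paths, Stars and Vertex Integrity

**Proof of Theorem 6.**

*Hardness.* Let $H$ be a graph with vertex set $[h]$. Assign the vector $(1,0,i,i^2)$ to vertex $i$, and $(0,1,-i-j,-i^2-j^2)$ to edge $ij$. For each such vector $y$, the graph $G$ has a component that is a rooted tree on $\|y\|_1$ vertices. Its vertices carry signed unit vectors that sum to $y$. The trees may be chosen to be all paths or all stars.

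The type of a vertex consists of its unit vector, its depth modulo 3, and whether it is a root. Types are stored in triplicate as in Lemma 2, and $\mathrm{On}$ is 0 everywhere. A vertex is *faulty* if some triple disagrees, or if it is not a root and has no neighbour whose stored depth is one less modulo 3.

A single layer outputs a vector in $\mathbb Z^6$. The first coordinate indicates that the vertex is faulty. The second indicates that it differs from a neighbour in $\mathrm{On}$. The last four hold its unit vector if it satisfies $\mathrm{On}$, and zero otherwise. The head outputs 0 iff $z_1\ge1$ or $z=(0,0,2,1,0,0)$.

We have $z(G)=0$, so $\mathcal M(G)=1$. Let $S_0$ contain all entries except the values of $\mathrm{On}$. Changing any one entry of $S_0$ creates a faulty vertex, so every sufficient reason contains $S_0$.

A completion of $S_0$ is negative iff $\mathrm{On}$ is constant on each component and the components switched on sum to $(2,1,0,0)$. They must then represent two vertices and one edge. Since $i+j$ and $i^2+j^2$ determine $\{i,j\}$, the sum is correct exactly when the vertices are the ends of the edge.

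Thus $S\supseteq S_0$ is sufficient iff, for each edge $ij$ of $H$, it fixes a value of $\mathrm{On}$ in the component of $i$, of $j$ or of $ij$. A value fixed in the component of $ij$ can be moved to that of $i$. So the minimum size is $|S_0|$ plus the vertex cover number of $H$. Membership in NP on forests follows from Theorem 2.

*Subgraph-closed classes.* Suppose that a subgraph-closed class contains neither all disjoint unions of paths nor all disjoint unions of stars. Then, for some $k\ge2$, none of its graphs contains $k$ disjoint $k$-vertex paths or $k$ disjoint stars with $k$ leaves. Every connected graph on $k^k$ vertices contains such a path or such a star. Hence a maximal family of disjoint connected sets of $k^k$ vertices has fewer than $2k$ members. Removing them leaves components with fewer than $k^k$ vertices, so the class has bounded vertex integrity. Every subgraph-closed class of unbounded vertex integrity therefore contains one of the two hard families.

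*Bounded vertex integrity.* By exhaustive search, find a set $U$ of at most $c$ vertices such that all components of $G-U$ have at most $c$ vertices. Assign to each component its attribute entries and its incident edges. Two components are of the same *kind* if they are isomorphic by a map preserving attributes and adjacency to each vertex of $U$. There are boundedly many kinds, each with boundedly many entries.

Permuting the components of one kind gives an automorphism of $G$. Up to automorphism, a partial instance is therefore determined by its entries inside $U$ and by how many components of each kind carry each subset of entries. This leaves polynomially many candidates. Since $\mathrm{tw}(G)\le2c$, Theorem 2 checks each of them in polynomial time. □
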